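# Strong duality in monopoly pricing by one separating hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daskalakis, Deckelbaum, and Tzamos (2017) showed that the problem of selling several goods to one additive buyer has a transportation dual, that the two programs have the same value, and that both have solutions. We simplify the proof of Kleiner and Manelli (2019) to one elementary inequality and one separating hyperplane. Valuations lie in the unit cube, and the objective may be any finite signed measure.

A seller with several goods can rarely compute her optimal mechanism directly. She can, however, guess one and certify it with a solution to a dual program. Theorem 2 of Daskalakis, Deckelbaum, and Tzamos (2017), hereafter DDT, guarantees that an optimal mechanism always has such a certificate. DDT obtain it from Fenchel–Rockafellar duality. Backhoff-Veraguas and Pammer (2022) and Pramenković (2025) derive versions of the duality from the general theory of weak optimal transport. The shortest proof we know is that of Kleiner and Manelli (2019), hereafter KM. They perturb the constraints, bound the steepness of the resulting value function, and invoke two results of Gretsky, Ostroy, and Zame (2002): bounded steepness yields a subgradient, and a subgradient yields strong duality. Zhong (2026) takes the same route for buyers with combinatorial preferences.

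The proof below keeps KM's idea of replacing an infeasible utility function by a nearby feasible one, and simplifies both halves of their argument. The replacement is made from above rather than from below, so that its Lipschitz bound, convexity, and monotonicity all hold for one reason: each is preserved by a maximum. The dual solution is then read off a single separating hyperplane, with no perturbed programs, subdifferentials, or duality theorem. We describe the model, collect the tools, write down the two programs, give the proof, and end with some comments.

First, the model. A buyer has privately known, additive valuations $x\in X=[0,1]^N$ for $N$ goods. An incentive compatible mechanism is summarized by the buyer's utility $u:X\to\mathbb R$, a convex function whose gradient lists the probabilities of trade (Rochet 1987). These probabilities lie between zero and one, so $u$ is non-decreasing and 1-Lipschitz for the norm $\|\cdot\|_1$. The seller loses nothing by setting $u(\mathbf 0)=0$. When valuations have a differentiable density with bounded derivatives, expected revenue equals $\int u\,d\mu$ for a finite signed measure $\mu$ with $\mu(X)=0$ (DDT, Theorem 1). The proof does not depend on where $\mu$ comes from. From now on $\mu$ is an arbitrary finite signed Borel measure on $X$, and $M$ is its total variation norm.

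Second, the tools. For a non-empty compact metric space $Z$, let $C(Z)$ be the continuous real functions on $Z$ with the sup norm $\|\cdot\|$. By the Riesz representation theorem, its continuous linear functionals are the finite signed Borel measures, and we write $\langle\pi,g\rangle=\int g\,d\pi$. We use the separating hyperplane theorem in the following familiar form.

> (S) If $K\subseteq C(Z)$ is non-empty and convex, and $\max_Z k\ge0$ for every $k\in K$, then some probability measure $\pi$ on $Z$ satisfies $\langle\pi,k\rangle\ge0$ for every $k\in K$.

Indeed, $K$ is disjoint from the open convex cone of strictly negative functions. Hence there are a continuous linear functional $\pi$ and a number $c$ with $\langle\pi,g\rangle<c\le\langle\pi,k\rangle$ for all strictly negative $g$ and all $k\in K$ (Rudin 1991, Theorem 3.4(a)). Scaling $g$ down shows that $c\ge0$. Scaling $g$ up shows that $\langle\pi,g\rangle\le 0$, so $\pi$ is a positive measure. It is non-zero because the first inequality is strict, and we divide it by its mass.

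Third, the programs. In KM's notation, let

$$
\mathcal U=\{u\in C(X)\mid u\text{ is convex and non-decreasing},\ u(\mathbf 0)=0\},
$$

$$
Au(x,y)=u(x)-u(y),\qquad b(x,y)=\|x-y\|_1 .
$$

The primal is

$$
V=\sup_{u\in\mathcal U}\ \langle\mu,u\rangle\quad\text{s.t.}\quad Au\le b. \tag{1}
$$

The dual, whose variable is a finite positive measure $\gamma$ on $X\times X$, is

$$
\inf_{\gamma\ge0}\ \langle\gamma,b\rangle\quad\text{s.t.}\quad \langle\gamma,Au\rangle\ge\langle\mu,u\rangle\ \text{ for all }u\in\mathcal U. \tag{2}
$$

If $\gamma_1$ and $\gamma_2$ are the marginals of $\gamma$, then $\langle\gamma,Au\rangle=\langle\gamma_1-\gamma_2,u\rangle$, so the constraint in (2) is KM's $A^*\gamma\ge\mu$. When $\mu(X)=0$, adding a constant to $u$ changes neither side, and the constraint is DDT's $\gamma_1-\gamma_2\succeq_{cvx}\mu$.

Fourth, the result and its proof.

**Theorem.** *For every finite signed Borel measure $\mu$ on $[0,1]^N$, the supremum in (1) and the infimum in (2) are attained and are equal.*

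The primal is handled as in KM. Its feasible set contains $0$ and is closed, bounded, and equicontinuous, hence compact by the Arzelà–Ascoli theorem. So $V$ is finite and attained. If $u$ and $\gamma$ are feasible, then $\langle\mu,u\rangle\le\langle\gamma,Au\rangle\le\langle\gamma,b\rangle$. It is therefore enough to find a feasible $\gamma$ with $\langle\gamma,b\rangle\le V$.

Consider the functions

$$
V-\langle\mu,u\rangle+M(Au-b),\qquad u\in\mathcal U .
$$

They form a convex subset of $C(X\times X)$, and the lemma below says that each has a non-negative maximum. Take $\pi$ from (S) and put $\gamma=M\pi$. Then

$$
\langle\gamma,Au\rangle-\langle\mu,u\rangle\ \ge\ \langle\gamma,b\rangle-V\qquad\text{for all }u\in\mathcal U. \tag{3}
$$

Setting $u=0$ gives $\langle\gamma,b\rangle\le V$. Replacing $u$ by $nu$, dividing by $n$, and letting $n\to\infty$ shows that $\gamma$ is feasible. Only the lemma remains.

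**Lemma.** *Every $u\in\mathcal U$ satisfies $\langle\mu,u\rangle\le V+M\max_{X\times X}(Au-b)$.*

*Proof of Lemma.* Let $\varepsilon=\max(Au-b)$ and define

$$
v(y)=\max_{x\in X}\ \{u(x)-\|x-y\|_1\}. \tag{4}
$$

Then $u\le v\le u+\varepsilon$, and $v$ is 1-Lipschitz because it is a maximum of 1-Lipschitz functions of $y$.

Raising $x_i$ to $y_i$ whenever $x_i<y_i$ does not lower the expression in braces, since $u$ is non-decreasing. So we may restrict (4) to $x\ge y$, that is, to the points $x=t+(\mathbf 1-t)y$ with $t\in[0,1]^N$, the product being taken coordinatewise. Thus

$$
v(y)=\max_{t\in[0,1]^N}\ \Big\{u\big(t+(\mathbf 1-t)y\big)-\sum_{i} t_i(1-y_i)\Big\}. \tag{5}
$$

For each $t$ the expression in braces is convex and non-decreasing in $y$, and hence so is $v$.

Therefore $w=v-v(\mathbf 0)$ is feasible in (1). Both $v-u$ and $v(\mathbf 0)$ lie in $[0,\varepsilon]$, so $\|u-w\|\le\varepsilon$, and $\langle\mu,u\rangle\le\langle\mu,w\rangle+M\varepsilon\le V+M\varepsilon$. $\square$

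Lastly, some comments, none of which is needed for the theorem.

The lemma is an exact penalty inequality (compare Clarke 1983, Proposition 2.4.3), and it plays the role of KM's bound on the steepness of the value function. KM use the minorant $\min_z\{u(z)+\|z-y\|_1\}$. They obtain its convexity from a theorem on partial minimization and its monotonicity from a separate estimate. The majorant (4) is McShane's (1934) formula, and transforms of this type appear in work on forward projections in the convex order (Kim and Ruan 2024). What we add is the substitution (5), which gives convexity and monotonicity together. It relies on the $\ell_1$ norm and on $X$ being a box. It works on any box, with the top corner in place of $\mathbf 1$ and the bottom corner in place of $\mathbf 0$.

The function $v$ has an economic meaning. Suppose $u$ is the utility from a finite menu, some of whose options promise more than one unit of a good. Formula (4) replaces an option with utility $q\cdot y-p$, where $q\ge \mathbf 0$, by one with utility $\sum_i\min(q_i,1)y_i+\sum_i(q_i-1)^+-p$. The seller buys back whatever she cannot deliver, at the highest possible valuation.

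As KM observe, the usual interiority condition fails because $Au=b$ on the diagonal. That condition serves to rule out a hyperplane that puts zero weight on the objective. Here the objective enters the separated set as a constant function, so its weight is the mass of $\pi$, which is one.

DDT's Theorem 2 has a supplement that is not part of KM's statement: some dual solution has mass $\mu_+(X)$ and satisfies $\gamma_1\succeq_{cvx}\mu_+$ and $\gamma_2\preceq_{cvx}\mu_-$, where $\mu_\pm$ are the positive and negative parts of $\mu$. The same argument gives this, with $\gamma_2=\mu_-$. Assume $\mu(X)=0$ and let $m=\mu_+(X)=\mu_-(X)$. For $u\in\mathcal U$ and $\varphi\in C(X)$, let $\delta=\max_{x,y}\{u(x)-\varphi(y)-b(x,y)\}$. The function (4) satisfies $u\le v\le\varphi+\delta$, so

$$
V\ \ge\ \langle\mu,v-v(\mathbf 0)\rangle=\langle\mu,v\rangle\ \ge\ \langle\mu_+,u\rangle-\langle\mu_-,\varphi\rangle-m\delta .
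$$

Hence (S) applies to the functions $V-\langle\mu_+,u\rangle+\langle\mu_-,\varphi\rangle+m[u(x)-\varphi(y)-b(x,y)]$. With $\gamma=m\pi$, it gives

$$
\langle\gamma_1-\mu_+,u\rangle+\langle\mu_--\gamma_2,\varphi\rangle\ \ge\ \langle\gamma,b\rangle-V\qquad\text{for all }u\in\mathcal U,\ \varphi\in C(X).
$$

Setting $u$ and $\varphi$ to zero gives $\langle\gamma,b\rangle\le V$. Scaling $\varphi$ gives $\gamma_2=\mu_-$. Scaling $u$ gives $\gamma_1\succeq_{cvx}\mu_+$, since the two measures have the same mass. So $\gamma$ is feasible and optimal.
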